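\documentclass[11pt,reqno]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\ip}[2]{\langle #1;#2\rangle}
\newcommand{\nk}[1]{\|#1\|_{\K}}
\newcommand{\nd}[1]{\|#1\|_{\K^\circ}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Primal Analysis of Linear Bandits\\ on Uniformly Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kerdreux, Roux, d'Aspremont and Pokutta gave a pseudo-regret bound of $\tilde{\mathcal{O}}(n^{1/q}T^{1/p})$, where $1/p+1/q=1$, for bandit mirror descent on a family of $q$-uniformly convex sets $\K\subset\R^n$. In the strongly convex case it reads $\tilde{\mathcal{O}}(\sqrt{nT})$. Here, we deduce their theorem from one elementary inequality, which we prove by splitting a step of the algorithm into a radial and an angular part. The argument needs no conjugate function, no smoothness estimate for the polar set, and no restriction on the step size. For the same algorithm and parameters, it gives a smaller constant and covers every horizon $T$.
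\end{abstract}

\section{Introduction}
The \emph{linear bandit problem} is a game of $T$ rounds on a compact convex action set $\K\subset\R^n$. In round $t$, an adversary who knows the past selects a loss vector $c_t$ in the \emph{polar} $\K^\circ\triangleq\{d\in\R^n \mid \ip{d}{x}\leq 1,\ \forall x\in\K\}$. The player draws an action $a_t\in\K$, and the scalar $\ip{c_t}{a_t}$ is both its loss and its only feedback. Performance is measured by
\begin{equation}\tag{Pseudo-Regret}
\bar R_T\triangleq \E\sum_{t=1}^T\ip{c_t}{a_t}-\min_{a\in\K}\E\sum_{t=1}^T\ip{c_t}{a}.
\end{equation}
The rate $\tilde{\mathcal{O}}(n\sqrt T)$ is achievable on any such set \cite{BCB12}, and curvature of $\K$ can reduce the dependence on $n$. Kerdreux, Roux, d'Aspremont and Pokutta \cite[Theorems 3.3 and 3.4]{KRdP21} obtain $\tilde{\mathcal{O}}(n^{1/q}T^{1/p})$ when $\K$ is symmetric, smooth, $q$-uniformly convex, and lies between an $\ell_q$ ball and an $\ell_\infty$ ball of comparable radii.\footnote{All statement numbers from \cite{KRdP21}, and all comments on its proofs, refer to the arXiv version of March 2021.} Their algorithm is mirror descent with
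\begin{equation}\label{eq:barrier}\tag{Barrier}
F(x)\triangleq-\ln(1-\nk{x})-\nk{x}=\int_0^{\nk{x}}\frac{s}{1-s}\,ds,
\end{equation}
where $\nk{\cdot}$ is the norm whose unit ball is $\K$.

Our goal is a short proof of this result. At a point $x$, the algorithm explores with probability $1-\nk{x}$, so importance weighting inflates the $p$-th moment of its loss estimate by $(1-\nk{x})^{1-p}$. We show that the barrier damps the cost of a step, however long, by exactly the inverse factor.

\paragraph{Related Work.}
For the Euclidean ball, the barrier and the estimator are due to Bubeck, Cesa-Bianchi and Kakade \cite{BCK12}, and a similar sampling scheme appears in \cite{AR09}. The analysis in \cite{BCK12} expands the Bregman divergence of the conjugate $F^*$ and restricts the step size in order to control a logarithm. The proof in \cite{KRdP21}, the only one we know for general uniformly convex sets, follows this route and adds a H\"older smoothness theorem for $\frac12\nd{\cdot}^2$. Other algorithms handle $\ell_p$ balls with $1<p\leq2$ \cite{BCL18} and give high-probability bounds on the Euclidean ball \cite{May26}.

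The argument closest to ours is that of Lattimore and Szepesv\'ari \cite[\S 28.4]{LS20}, again for the Euclidean ball. They use the Hessian bound $\nabla^2F(x)\succeq I/(1-\|x\|_2)$, and must then control how $1-\|x\|_2$ varies along a step. Our inequality \eqref{eq:lower} is a global counterpart of that bound, which requires neither a Hessian nor such control.

The remaining tools are classical. The primal analysis of mirror descent combines the three-point identity \cite{CT93} with Young's inequality \cite{BT03}; see \cite{SST11} for uniformly convex regularizers. Lower bounds on the Bregman divergence of a power of a norm are due to Xu and Roach \cite{XR91}, with a shorter proof by duality in \cite{Spr18}. We obtain the case we need directly, from Clarkson's angular distance \cite{Cla36} and the scaling inequality of \cite{KdP21}, which we reprove.

\paragraph{Contribution.}
\begin{enumerate}
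\item We prove both main theorems of \cite{KRdP21} through a single one-step bound, Lemma \ref{lem:step}. Its few lines replace the computation of $F^*$, the step-size lemma, the two bounds on $D_{F^*}$, and the smoothness theory of the polar norm \cite[Lemmas 2.2, 2.7, 3.6--3.8, Corollaries 2.8, 3.9, Theorem A.2]{KRdP21}. We also invoke no general regret theorem.
\item As by-products, the condition $T\geq 2^pn(R/r)^p$ disappears, and the constant that depends on the curvature improves by a factor of at least $2p^2$ (Remark \ref{rem:compare}). For $q>2$, Lemma \ref{lem:step} also corrects an exponent in an intermediate bound of \cite{KRdP21}.
\end{enumerate}

\paragraph{Outline.}
Section \ref{sec:prelim} states the assumptions on $\K$. Section \ref{ssec:algo} recalls the algorithm, Section \ref{ssec:main} derives the pseudo-regret bounds, and Section \ref{ssec:lemma} proves the one-step bound. Appendix \ref{app:sharp}, which the proof does not use, shows that the exponent in that bound is optimal.

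\paragraph{Notations.}
Throughout, $\K=-\K$ is compact and convex, with boundary $\partial\K$ and non-empty interior $\Int(\K)$. The norm dual to $\nk{\cdot}$ is $\nd{h}=\max_{x\in\K}\ip{h}{x}$. The exponents $q\geq2$ and $p\in\,]1,2]$ satisfy $1/p+1/q=1$, so that $p-1=p/q=1/(q-1)$. We denote by $\ell_q(r)$ the centered $\ell_q$ ball of radius $r$, and by $e_1,\dots,e_n$ the coordinate vectors.

\section{Preliminaries}\label{sec:prelim}
We make two structural assumptions on $\K$. The first one gives the barrier a gradient.

\begin{definition}[Smooth Set]
$\K$ is smooth if, for each $u\in\partial\K$, exactly one vector $d_u\in\K^\circ$ satisfies $\ip{d_u}{u}=1$.
\end{definition}

We use one textbook fact \cite[Corollary 1.7.3]{Sch14}: if the maximum defining the support function of a compact convex set at $x\neq0$ is attained at a single point, then the support function is differentiable at $x$, and that point is its gradient. Since $\nk{\cdot}$ is the support function of $\K^\circ$, for smooth $\K$ the chain rule in \eqref{eq:barrier} gives
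\begin{equation}\label{eq:grad}
\nabla F(\rho u)=\frac{\rho}{1-\rho}\,d_u\qquad\text{for } u\in\partial\K,\ 0\leq\rho<1.
\end{equation}
The case $\rho=0$ holds because $F(x)=\mathcal{O}(\nk{x}^2)$ near the origin. As an increasing convex function of a norm, $F$ is convex. Hence, for $x,y\in\Int(\K)$,
\begin{equation}\tag{Bregman Divergence}
D_F(y,x)\triangleq F(y)-F(x)-\ip{\nabla F(x)}{y-x}\geq0.
\end{equation}
The second assumption quantifies the curvature of $\K$.

\begin{definition}[Set Uniform Convexity]
Let $\alpha>0$. $\K$ is $(\alpha,q)$-uniformly convex if
\begin{equation}\label{eq:uc}
\lambda x+(1-\lambda)y+\frac{\alpha}{q}\lambda(1-\lambda)\nk{x-y}^q\,z\in\K
\end{equation}
whenever $x,y,z\in\K$ and $\lambda\in[0,1]$. When $q=2$, we call $\K$ $\alpha$-strongly convex.
\end{definition}

It enters only through the following known consequence; see \cite{KdP21} and \cite[Lemma A.1]{KRdP21}.

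\begin{lemma}[Scaling Inequality]\label{lem:scaling}
If $\K$ is smooth and $(\alpha,q)$-uniformly convex, then $1-\ip{d_u}{v}\geq\frac{\alpha}{q}\nk{u-v}^q$ for all $u,v\in\partial\K$.
\end{lemma}
\begin{proof}
Take $x=v$ and $y=z=u$ in \eqref{eq:uc}, and pair the resulting point with $d_u\in\K^\circ$:
\[
\lambda\ip{d_u}{v}+1-\lambda+\frac{\alpha}{q}\lambda(1-\lambda)\nk{u-v}^q\leq1.
\]
Subtract $1$, divide by $\lambda>0$, and let $\lambda\to0$.
\end{proof}

\section{Pseudo-Regret Bounds on Uniformly Convex Sets}

\subsection{Mirror Descent for Bandits}\label{ssec:algo}
Algorithm \ref{algo:bmd} is the method of \cite{KRdP21}, with the update written in its usual proximal form.

\medskip
\begin{algorithm}[H]
\KwIn{$\eta>0$, $0<\gamma\leq1$, and $r>0$ such that $\pm re_i\in\K$ for all $i$.}
$x_1\gets0$, the minimizer of $F$.\\
\For{$t\gets1,\dots,T$}{
Draw independently $\xi_t\sim\mathrm{Bernoulli}(\nk{x_t})$, a uniform index $i_t\in\{1,\dots,n\}$, and a uniform sign $\epsilon_t$.\\
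Play $a_t\gets x_t/\nk{x_t}$ if $\xi_t=1$, and $a_t\gets r\epsilon_te_{i_t}$ otherwise.\\
$\displaystyle\tilde c_t\gets\frac{n}{r^2}(1-\xi_t)\frac{\ip{c_t}{a_t}}{1-\nk{x_t}}\,a_t$.\\
$\displaystyle x_{t+1}\gets\argmin_{y\in(1-\gamma)\K}\ \eta\ip{\tilde c_t}{y}+D_F(y,x_t)$.\label{line:update}
}
\caption{Bandit Mirror Descent (BMD)}\label{algo:bmd}
\end{algorithm}
\medskip

In \cite{KRdP21}, Line \ref{line:update} minimizes $D_F(y,z)$ over the same set, where $z=\nabla F^*(\theta)$ and $\theta=\nabla F(x_t)-\eta\tilde c_t$. This is the same update: since $\nabla F(z)=\theta$, both objectives equal $F(y)-\ip{\theta}{y}$ up to a constant.

\subsection{Main Result}\label{ssec:main}
We state the strongly convex case first. It is the case $p=q=2$ of Theorem \ref{th:uc} and needs no separate proof.

\begin{theorem}[Strongly Convex Sets]\label{th:sc}
Let $\K$ be smooth and $\alpha$-strongly convex, with $\ell_2(r)\subset\K\subset\ell_\infty(R)$ for some $r,R>0$. For every $T\geq1$, BMD with $\eta=1/\sqrt{nT}$ and $\gamma=1/\sqrt T$ satisfies
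\[
\bar R_T\leq\sqrt T+\Big(\frac{\ln T}{2}+\frac{\alpha+1}{2\alpha}\Big(\frac Rr\Big)^2\Big)\sqrt{nT}.
\]
\end{theorem}

\begin{theorem}[Uniformly Convex Sets]\label{th:uc}
Let $\K$ be smooth and $(\alpha,q)$-uniformly convex, with $\ell_q(r)\subset\K\subset\ell_\infty(R)$ for some $r,R>0$. Set $C\triangleq(1+\alpha^{1-p})/p$. For every $T\geq1$, $\eta>0$ and $0<\gamma\leq1$, BMD satisfies
\begin{equation}\label{eq:general}
\bar R_T\leq\gamma T+\frac{\ln(1/\gamma)}{\eta}+C\Big(\frac Rr\Big)^p(\eta n)^{p-1}T.
\end{equation}
In particular, for $\eta=1/(n^{1/q}T^{1/p})$ and $\gamma=1/\sqrt T$,
\begin{equation}\label{eq:tuned}
\bar R_T\leq\sqrt T+\Big(\frac{\ln T}{2}+C\Big(\frac Rr\Big)^p\Big)n^{1/q}T^{1/p}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $a\in\K$, and write $b=(1-\gamma)a$ and $w_t=1-\nk{x_t}\geq\gamma$. First-order optimality in Line \ref{line:update}, followed by the definition of $D_F$, gives
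\begin{align*}
\eta\ip{\tilde c_t}{x_{t+1}-b}&\leq\ip{\nabla F(x_{t+1})-\nabla F(x_t)}{b-x_{t+1}}\\
&=D_F(b,x_t)-D_F(b,x_{t+1})-D_F(x_{t+1},x_t).
\end{align*}
Lemma \ref{lem:step} below, with $h=\eta\tilde c_t$, gives
\[
\eta\ip{\tilde c_t}{x_t-x_{t+1}}\leq D_F(x_{t+1},x_t)+C\eta^pw_t^{p-1}\nd{\tilde c_t}^p.
\]
We add the two inequalities and sum over $t$. Since $D_F\geq0$ and $D_F(b,x_1)=F(b)\leq\ln(1/\gamma)$, we obtain
\begin{equation}\label{eq:path}
\sum_{t=1}^T\ip{\tilde c_t}{x_t-b}\leq\frac{\ln(1/\gamma)}{\eta}+C\eta^{p-1}\sum_{t=1}^Tw_t^{p-1}\nd{\tilde c_t}^p.
\end{equation}

Let $\E_t$ be the expectation given the past and $c_t$. The sign $\epsilon_t$ is symmetric, so $\E_ta_t=x_t$. For each $i$, the event $\{\xi_t=0,\ i_t=i\}$ has probability $w_t/n$, and on it $\tilde c_t=(n/w_t)\,c_{t,i}\,e_i$. Outside these events $\tilde c_t=0$. Therefore $\E_t\tilde c_t=c_t$ and
\[
\E_t\big[w_t^{p-1}\nd{\tilde c_t}^p\big]=n^{p-1}\sum_{i=1}^n|c_{t,i}|^p\,\nd{e_i}^p\leq n^{p-1}\Big(\frac Rr\Big)^p.
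\]
Here $\nd{e_i}\leq R$ because $\K\subset\ell_\infty(R)$, and $r\|c_t\|_p\leq\nd{c_t}\leq1$ because $\ell_q(r)\subset\K$. Moreover, as $-a\in\K$,
\[
\E_t\ip{c_t}{a_t-a}=\ip{c_t}{x_t-b}+\gamma\ip{c_t}{-a}\leq\E_t\ip{\tilde c_t}{x_t-b}+\gamma.
\]
Taking expectations in \eqref{eq:path} and maximizing over $a$ now proves \eqref{eq:general}. For the stated $\eta$, both $1/\eta$ and $(\eta n)^{p-1}T$ equal $n^{1/q}T^{1/p}$, which gives \eqref{eq:tuned}.
\end{proof}

\begin{remark}[Comparison of the Bounds]\label{rem:compare}
Theorem 3.4 of \cite{KRdP21} is \eqref{eq:tuned}, restricted to $T\geq2^pn(R/r)^p$ and with $C$ replaced by
\[
2^{p-2}+2p\Big(1+\Big(\frac{q}{2\alpha}\Big)^{p-1}\Big)\ \geq\ 2p\,(1+\alpha^{1-p})=2p^2C.
\]
Theorem 3.3 there is the case $q=2$, where this constant is $(5\alpha+4)/\alpha$. Both therefore follow from Theorem \ref{th:uc}.
\end{remark}

\subsection{Technical Lemma}\label{ssec:lemma}
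It remains to prove the one-step bound. It is deterministic, and the vector $h$ may have any size.

\begin{lemma}[One-Step Bound]\label{lem:step}
Let $\K$ be smooth and $(\alpha,q)$-uniformly convex, and let $C=(1+\alpha^{1-p})/p$. For all $x,y\in\Int(\K)$ and $h\in\R^n$,
\[
\ip{h}{x-y}\leq D_F(y,x)+C\,(1-\nk{x})^{p-1}\nd{h}^p.
\]
\end{lemma}

\begin{proof}
Write $x=\rho u$ and $y=\sigma v$, with $u,v\in\partial\K$ and $0\leq\rho,\sigma<1$. The radial and angular parts of the step are
\[
A\triangleq|\rho-\sigma|\qquad\text{and}\qquad B\triangleq\min(\rho,\sigma)\,\nk{u-v}.
\]
Shrinking the longer of $x,y$ to the length of the shorter moves it by $A$ and leaves the two points at distance $B$. Hence $\nk{x-y}\leq A+B$.

By \eqref{eq:barrier},
\[
(1-\rho)\big(F(y)-F(x)\big)=\int_\rho^\sigma s\,ds+\int_\rho^\sigma\frac{s(s-\rho)}{1-s}\,ds\geq\frac{\sigma^2-\rho^2}{2},
\]
since the last integral is non-negative in either order of $\rho$ and $\sigma$. By \eqref{eq:grad}, we have $(1-\rho)\ip{\nabla F(x)}{y-x}=\rho\sigma\ip{d_u}{v}-\rho^2$. Subtracting,
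\begin{equation}\label{eq:lower}
(1-\rho)D_F(y,x)\geq\frac{(\rho-\sigma)^2}{2}+\rho\sigma\big(1-\ip{d_u}{v}\big)\geq\frac{A^q+\alpha B^q}{q}.
\end{equation}
The last step uses Lemma \ref{lem:scaling}, together with $A^2/2\geq A^q/q$ and $\rho\sigma\geq\min(\rho,\sigma)^q$. These two hold because $q\geq2$ and $A,\rho,\sigma\in[0,1]$.

Finally, let $H=(1-\rho)\nd{h}$. Young's inequality, applied to each of the two products below, gives
\[
(1-\rho)\ip{h}{x-y}\leq HA+(\alpha^{-1/q}H)(\alpha^{1/q}B)\leq CH^p+\frac{A^q+\alpha B^q}{q}.
\]
Insert \eqref{eq:lower} and divide by $1-\rho$.
\end{proof}

\section{Conclusion}
The middle term of \eqref{eq:lower} is the Bregman divergence of $\frac12\nk{\cdot}^2$. Seen from $x$, the barrier is thus at least as curved as this squared norm divided by the exploration probability $1-\nk{x}$, over the whole interior of $\K$. That factor cancels the importance weights, and the bounds of \cite{KRdP21} then follow as in the full-information setting. The inclusions $\ell_q(r)\subset\K\subset\ell_\infty(R)$ serve only to make coordinate exploration feasible and to bound one moment of the estimator. Since Lemma \ref{lem:step} does not use them, it is available for other exploration schemes.

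\appendix
\section{Sharpness of the One-Step Bound}\label{app:sharp}
The exponent $p-1$ in Lemma \ref{lem:step} cannot be increased. Let $n\geq2$ and $\K=\ell_q(1)$. This set is smooth and, by Clarkson's inequality \cite{Cla36}, $(\alpha,q)$-uniformly convex for some $\alpha>0$. For $0<\rho<1$, put $\tau=\frac12(1-\rho)^{p-1}$ and
\[
h=e_2,\qquad x=\rho e_1,\qquad y=\rho\big((1-\tau^q)^{1/q}e_1-\tau e_2\big).
\]
Then $F(y)=F(x)$, so \eqref{eq:grad} gives $D_F(y,x)=\frac{\rho^2}{1-\rho}\big(1-(1-\tau^q)^{1/q}\big)\leq\frac{\rho\tau^q}{1-\rho}$. Since $\tau^q=2^{-q}(1-\rho)^p$,
\begin{equation}\label{eq:sharp}
\ip{h}{x-y}-D_F(y,x)\geq\rho\tau-\frac{\rho\tau^q}{1-\rho}\geq\frac{\rho}{4}(1-\rho)^{p-1}.
\end{equation}
As $\nd{h}=1$, letting $\rho\to1$ proves the claim.

The supremum over $y$ of the left side of \eqref{eq:sharp} is $D_{F^*}(\nabla F(x)-h,\nabla F(x))$. For $h=\eta\tilde c$, \cite[Corollary 3.9]{KRdP21} bounds this quantity by a constant times $(1-\nk{x})\nd{h}^p$. When $1-\rho\leq\eta n$, the vector $h=e_2$ is a possible value of $\eta\tilde c$, arising from the loss $c=\frac{1-\rho}{\eta n}e_2\in\K^\circ$. Hence \eqref{eq:sharp} contradicts that intermediate bound when $q>2$. The reason is that its proof applies, on all of $\R^n$, a H\"older estimate obtained only on $\K^\circ$. The pseudo-regret bounds stated in \cite{KRdP21} remain true, by Theorem \ref{th:uc}.

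\end{document}
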